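# A SHORT PROOF OF THE DVORETZKY–KIEFER–WOLFOWITZ CRITERIA FOR THE (s, S) POLICY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An (s, S) policy, where $0\le s\le S$, raises every stock below $s$ to the level $S$ and leaves every other stock unchanged. The rule is widely used, but it is not always optimal. Dvoretzky, Kiefer and Wolfowitz [**3**] determined when it is optimal in the one-period model with a linear carrying cost, a fixed ordering cost and a lump-sum penalty for shortage. Their main results, Theorems 1 and 2 of [**3**], describe the demand distributions that admit an optimal (s, S) policy for every carrying cost and for every penalty, respectively. The purpose of this note is to obtain both theorems, for arbitrary demand distributions, from one short argument.

We know of no proof of these theorems besides the original one. That proof checks separate forward and backward conditions, relies on the linear pieces and contact points of the concave majorant of the distribution function, and derives a different auxiliary inequality for each theorem. Here a single three-point condition is used. Necessity then follows by adding two inequalities, and sufficiency by the intermediate value theorem.

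Later work, such as that of Scarf [**5**] and Porteus [**4**], gives sufficient conditions for policies of (s, S) type to be optimal over several periods (for lump-sum penalties see [**1**] and the correction in [**2**]). We use no result from these papers or from [**3**].

## 2. STATEMENT OF THE PROBLEMS

Let $F(y)=P\{D\le y\}$, $y\ge0$, be the distribution function of the demand $D$. Thus $F$ is nondecreasing and right continuous, with values in $[0,1]$. Moving the stock from $x\ge0$ to $y\ge x$ gives the expected loss

$$V(x,y)=cy+A[1-F(y)]+K\,\mathbf 1_{\{y>x\}}, \tag{2.1}$$

where the carrying cost $c$, the penalty $A$ and the ordering cost $K$ are positive. A policy is optimal if, for every $x$, it selects a $y\ge x$ minimizing $V(x,y)$. As in [**3**], we say that the *(s, S) assumption* holds if some (s, S) policy is optimal. The five problems of [**3**] ask for which $F$ it holds:

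(a) with $c,A,K$ all given;

(b) with $c=c_0$, $A=A_0$ and every $K$ (the class $C(c_0,A_0,-)$);

(c) with $A=A_0$, $K=K_0$ and every $c$ (the class $C(-,A_0,K_0)$);

(d) with $c=c_0$, $K=K_0$ and every $A$ (the class $C(c_0,-,K_0)$);

(e) with every $c,A,K$ (the class $C$).

The main theorems answer (c) and (d), and Sections 3 and 4 contain their entire proof. For completeness we settle (b) and (e) in Section 5, and the case of integral stocks in Section 6. Theorems 1–4 are numbered as in [**3**].

## 3. PROBLEM (a): A THREE-POINT CONDITION

Put $\lambda=c/A$, $k=K/A$ and

$$g_\lambda(y)=\lambda y-F(y),\qquad m(\lambda)=\min_{y\ge0}g_\lambda(y).$$

The function $g_\lambda$ is lower semicontinuous and tends to infinity, so it attains a minimum on every nonempty closed subset of $[0,\infty)$. Measure loss by $V/A-1$. Then staying at $x$ costs $g_\lambda(x)$, and ordering up to $y>x$ costs $g_\lambda(y)+k$. In particular the problem depends only on the pair $(\lambda,k)$.

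Call three points $0\le u<v<w$ an *obstruction* for $(\lambda,k)$ if

$$g_\lambda(u)<m(\lambda)+k\qquad\text{and}\qquad g_\lambda(v)>g_\lambda(w)+k. \tag{3.1}$$

LEMMA.[^1] *The (s, S) assumption holds for $(\lambda,k)$ if and only if there is no obstruction.*

PROOF. *Necessity.* Every order costs at least $m(\lambda)+k$. Hence (3.1) forces an optimal policy to stay at $u$ and to order at the larger stock $v$. No (s, S) policy does this.

*Sufficiency.* Let $S$ minimize $g_\lambda$ and put $s=\inf\{u\ge0\mid g_\lambda(u)<m(\lambda)+k\}$, so that $s\le S$. If $x<s$, then $g_\lambda(x)\ge m(\lambda)+k$, and it is optimal to order up to $S$. If $x>s$, some $u<x$ has $g_\lambda(u)<m(\lambda)+k$. Since there is no obstruction, $g_\lambda(x)\le g_\lambda(w)+k$ for all $w>x$. By right continuity this also holds at $x=s$. So it is optimal to stay whenever $x\ge s$. ∎

## 4. PROBLEMS (c) AND (d)

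Let $F^*$ be the least concave function on $[0,\infty)$ with $F^*\ge F$. A straight line $l$ *supports* $F^*$ at $y_1\ge0$ if $l\ge F^*$ on $[0,\infty)$ and $l(y_1)=F^*(y_1)$. Besides $F^*\ge F$, we need only the following consequence of the definition:

$$\text{every straight line that is }\ge F\text{ on }[0,\infty)\text{ is also }\ge F^*. \tag{4.1}$$

In both problems $\lambda$ runs over all positive numbers. In (c) we have $k=K_0/A_0$, and in (d) we have $k=\lambda K_0/c_0$. All that matters is that $k$ is a nondecreasing function of $\lambda$.

THEOREM A. *Let $k(\lambda)$ be positive and nondecreasing for $\lambda>0$. The (s, S) assumption holds for all pairs $(\lambda,k(\lambda))$ if and only if there do not exist points $0\le u<v<y_1$ and a line $l$ of slope $\mu>0$, supporting $F^*$ at $y_1$, such that*

$$l(u)-F(u)<k(\mu)<l(v)-F(v). \tag{4.2}$$

PROOF. *Necessity.* Suppose that such points and such a line exist, although the (s, S) assumption holds for $(\mu,k(\mu))$. The function $l-F$ is nonnegative and differs from $g_\mu$ by a constant, so (4.2) gives $g_\mu(u)<m(\mu)+k(\mu)$. By the Lemma, $g_\mu(v)\le g_\mu(y)+k(\mu)$ for all $y>v$. With $\eta=l(v)-F(v)-k(\mu)>0$, this reads

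$$F(y)+\eta\le l(y)\qquad(y>v).$$

It follows that

$$F(y)+\eta F(y)\le l(y)+\eta F(v)\qquad(y\ge0). \tag{4.3}$$

Indeed, for $y>v$ use $0\le F\le1$, and for $y\le v$ add $F(y)\le l(y)$ to $\eta F(y)\le\eta F(v)$. By (4.1), applied to the line $[l+\eta F(v)]/(1+\eta)$, we may replace $F(y)$ by $F^*(y)$ in (4.3). At $y=y_1$ this yields $l(y_1)\le F(v)$. But $F(v)\le l(v)<l(y_1)$, a contradiction.

*Sufficiency.* Suppose the (s, S) assumption fails for some $(\lambda,k(\lambda))$, and let $u<v<w$ be an obstruction. For every $\mu$ in $(0,\lambda]$ we have

$$g_\mu(v)-m(\mu)\ \ge\ g_\mu(v)-g_\mu(w)\ \ge\ g_\lambda(v)-g_\lambda(w)\ >\ k(\lambda)\ \ge\ k(\mu). \tag{4.4}$$

Compare the least costs on the two sides of $v$ by setting

$$\varphi(\mu)=\min_{0\le y\le v}g_\mu(y)-\min_{y\ge v}g_\mu(y)\qquad(\mu>0).$$

Each minimum is a finite concave function of $\mu$, so $\varphi$ is continuous. Also $\varphi(\mu)\ge F(w)-F(v)-\mu w$, which is positive for small $\mu$ because (3.1) implies $F(w)>F(v)$.

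If $\varphi(\lambda)\ge0$, take $\mu=\lambda$ and keep $u$. Otherwise take $\mu$ in $(0,\lambda)$ with $\varphi(\mu)=0$, and replace $u$ by a point of $[0,v]$ at which $g_\mu=m(\mu)$. In either case $g_\mu(u)-m(\mu)<k(\mu)$, and $g_\mu(y_1)=m(\mu)$ for some $y_1\ge v$. By (4.4), $v$ differs from both $u$ and $y_1$, so $u<v<y_1$.

The line $l(y)=\mu y-m(\mu)$ is $\ge F$ and equals $F$ at $y_1$. By (4.1) it supports $F^*$ there. Since $l-F=g_\mu-m(\mu)$, it satisfies (4.2). ∎

The two criteria of [**3**] are special cases. We say that one set lies to the left of another if each point of the first is smaller than each point of the second.

THEOREM 1. *$F\in C(-,A_0,K_0)$ if and only if, whenever a line $l$ supports $F^*$ at a point $y_1$, the part of $[0,y_1)$ where $F(y)<l(y)-K_0/A_0$ lies to the left of the part where $F(y)>l(y)-K_0/A_0$.*

THEOREM 2. *$F\in C(c_0,-,K_0)$ if and only if, whenever a line $l$ supports $F^*$ at a point $y_1$, the part of $[0,y_1)$ where $F(y)<l(y-K_0/c_0)$ lies to the left of the part where $F(y)>l(y-K_0/c_0)$.*

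PROOF. A supporting line is nonnegative on $[0,\infty)$, so its slope $\mu$ is nonnegative. If $\mu=0$, both conditions hold automatically because $F$ is nondecreasing. If $\mu>0$, a violation is exactly (4.2), with $k(\mu)=K_0/A_0$ in Theorem 1 and $k(\mu)=\mu K_0/c_0$ in Theorem 2. Apply Theorem A. ∎

*Remark:* The idea of passing to a supporting line of smaller slope is already present in Section 5 of [**3**], and balancing two minima is the familiar common-tangent construction. Producing the line directly from $\varphi$ is what makes it unnecessary to study the shape of $F^*$ or to prove the inequalities (5.2) and (6.1) of [**3**].

## 5. PROBLEMS (b) AND (e)

Say that $g_\lambda$ has a *peak* if $g_\lambda(v)>\max[g_\lambda(u),g_\lambda(w)]$ for some $0\le u<v<w$. Since $g_\lambda$ attains its minimum, it has no peak exactly when it is nonincreasing up to some point and nondecreasing from there on. This is the U-shape of [**3**].

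PROPOSITION. *$F\in C(c_0,A_0,-)$ if and only if $g_\lambda$ has no peak, where $\lambda=c_0/A_0$.*

PROOF. An obstruction, for any $k$, is a peak, since $g_\lambda(u)<m(\lambda)+k\le g_\lambda(w)+k<g_\lambda(v)$. Conversely, let $u<v<w$ be a peak and let $S$ minimize $g_\lambda$, so that $S\ne v$. If $S<v$, then $S,v,w$ form an obstruction for small $k$. If $S>v$, then $u,v,S$ form one for any $k$ strictly between $g_\lambda(u)-m(\lambda)$ and $g_\lambda(v)-m(\lambda)$. Now apply the Lemma. ∎

THEOREM 3. *The class $C$ consists of those $F$ that are concave on $[0,\infty)$.*

PROOF. If $F$ is concave, every $g_\lambda$ is convex and has no peak. Otherwise there are $u<v<w$ with $F(v)$ strictly below the chord of $F$ over $[u,w]$. The slope $\lambda$ of this chord is positive because $F(u)\le F(v)$, and $g_\lambda(u)=g_\lambda(w)<g_\lambda(v)$ is a peak. The Proposition completes the proof. ∎

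## 6. INTEGRAL STOCKS

Suppose now that demand, stock and orders are nonnegative integers. Let $F^0$ agree with $F$ at the integers and be linear between consecutive ones. *The (s, S) assumption holds for the integral problem if and only if it holds for the problem of Section 2 with the same costs and with $F^0$ in place of $F$.*

To see this, note first that the Lemma holds on the integers. The infimum defining $s$ is now attained, so $g_\lambda(s)<m(\lambda)+k$ and it is optimal to stay at $s$. The rest of its proof is unchanged.

Next, $g(y)=\lambda y-F^0(y)$ has the same minimum over the integers as over $[0,\infty)$. An integral obstruction is therefore an obstruction for $g$. Conversely, let $u<v<w$ be an obstruction for $g$. It is a peak, so the maximum of $g$ on $[u,w]$ is attained at an integer $v'$ with $u<v'<w$. Choose $u'\in\{\lfloor u\rfloor,\lceil u\rceil\}$ with $g(u')\le g(u)$, and choose $w'$ likewise for $w$. Then $u'\le v'\le w'$, and these three integers satisfy (3.1). Since $g(v')$ exceeds both $g(u')$ and $g(w')$, we have $u'<v'<w'$, an integral obstruction.

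Hence Theorems A and 1–3 apply to the integral problem, with their conditions imposed on $F^0$. The slope of $F^0$ on $[n-1,n]$ is $P\{D=n\}$, so Theorem 3 takes the following form.

THEOREM 4. *In the integral problem, the (s, S) assumption holds for all $c,A,K$ if and only if $P\{D=1\}\ge P\{D=2\}\ge\cdots$.*

## REFERENCES

[1] ANEJA, Y., AND A. H. NOORI, "The Optimality of (s, S) Policies for a Stochastic Inventory Problem with Proportional and Lump-Sum Penalty Cost," *Management Science*, Vol. 33, 1987, pp. 750–755.

[2] ÇETINKAYA, S., AND M. PARLAR, "Note: Optimality Conditions for an (s, S) Policy with Proportional and Lump-Sum Penalty Costs," *Management Science*, Vol. 48, 2002, pp. 1635–1639.

[3] DVORETZKY, A., J. KIEFER, AND J. WOLFOWITZ, "On the Optimal Character of the (s, S) Policy in Inventory Theory," *Econometrica*, Vol. 21, October, 1953, pp. 586–596.

[4] PORTEUS, E. L., "On the Optimality of Generalized (s, S) Policies," *Management Science*, Vol. 17, 1971, pp. 411–426.

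[5] SCARF, H., "The Optimality of (S, s) Policies in the Dynamic Inventory Problem," in K. J. Arrow, S. Karlin, and P. Suppes, eds., *Mathematical Methods in the Social Sciences, 1959*, Stanford University Press, 1960, pp. 196–202.

[^1]: The Lemma combines Conditions (i) and (ii) of [**3**, Section 3] in a form that involves no choice of minimizer. It can also be read as imposing the quasi-$K$-convexity inequality of Porteus [**4**], $g_\lambda(v)\le\max[g_\lambda(u),g_\lambda(w)+k]$, only on those triples with $g_\lambda(u)<m(\lambda)+k$.
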